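\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ex}{\operatorname*{\mathbb{E}}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Supp}{\operatorname{Supp}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\HD}{\mathsf{HD}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\avr}{\mathsf{a}}
\newcommand{\est}{\tilde{\mathsf{a}}}
\newcommand{\uD}{\overline{\mathbf{u}}}
\newcommand{\vD}{\overline{\mathbf{v}}}
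\newcommand{\bits}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}

\title{How Much Adaptivity Do Polynomial-Time\\ Attacks on Learning Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mahloujifar and Mahmoody showed that product distributions are \emph{computationally} concentrated: with membership queries to a set of measure $\mu$, an efficient algorithm can move a random point into the set by changing few of its $n$ blocks. Etesami, Mahloujifar and Mahmoody later obtained the optimal order for the number of changes. These algorithms, and the evasion and poisoning attacks built from them, ask their queries in $n$ successive rounds.

We show that the number of rounds can be \emph{independent of the dimension}, and we determine it. In $r$ rounds, a polynomial-time algorithm that changes about $\sqrt{(n/2)\ln(1/\mu)}$ blocks on average reaches the set with probability arbitrarily close to
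\[
\mu\sum_{j=0}^{r}\frac{\ln^j(1/\mu)}{j!}.
\]
For all fixed $\mu$ and $r$ this value is exactly optimal as $n\to\infty$, even among polynomial-query algorithms that may change $n^{0.99}$ blocks. A second algorithm uses $O(\log n/\log\log n)$ rounds for every $\mu$, and succeeds with probability $1-\delta$ within the optimal worst-case distance $O(\sqrt{n\ln(1/\mu\delta)})$. Together with our lower bound, this shows that the round complexity of computational concentration is $\Theta(\min\{\ln(1/\mu),\log n/\log\log n\})$ for $1/\poly(n)\le\mu\le1/2$. In particular, ten batches of black-box queries raise a classification error from $1\%$ to $99\%$ with $O(\sqrt n)$ perturbations, and in general nine do not.
\end{abstract}

\newpage
\tableofcontents

\section{Introduction}

An evasion attack perturbs a test instance so that it is misclassified. A poisoning attack perturbs a training set so that the learner returns a bad hypothesis. In both cases the adversary holds a random vector of $n$ blocks and wants to move it into a target set while changing few blocks. If the blocks are independent and the set has constant measure, then concentration of measure implies that $O(\sqrt n)$ changes are enough. This explanation of the fragility of learning was developed in \cite{GMF18,MDM19}, among other works.

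\paragraph{Can the perturbations be found efficiently?}
Mahloujifar and Mahmoody \cite{MM19} proved that they can. Their main theorem gives an algorithm that uses a membership oracle for a set of measure $\mu$, runs in time $\poly(n/\mu\delta)$, reaches the set with probability $1-\delta$, and changes at most $(2/\mu)\sqrt{n\ln(2/\delta)}$ blocks on average. Etesami, Mahloujifar and Mahmoody \cite{EMM20} improved the distance to $O(\sqrt{n\ln(1/\mu\delta)})$, which is optimal up to a constant. Beigi, Etesami, Mahmoody and Najafi \cite{BEMN25} gave efficient transport algorithms, whose output is moreover distributed as a random point of the set.

\paragraph{Can they be found with little interaction?}
All of these algorithms fix the output one block at a time, and the queries for a block depend on the decisions about all earlier blocks. They therefore use $n$ rounds of queries. One can speed up the attacks of \cite{MM19,EMM20} by guessing that no further block will change, but this still takes a round for each changed block, or about $\sqrt n$ rounds. In an evasion attack, a round is an exchange with the deployed model. In a poisoning attack, it is a batch of complete training runs that must finish before the next batch can start. A defender could thus hope that attacks are inherently sequential, and the lower bound of \cite{EMM20} for a class of non-adaptive methods lends some support to this hope. We study the following question.

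\begin{quote}
\emph{How many rounds of queries does a polynomial-time adversary need in order to exploit concentration of measure?}
\end{quote}

\subsection{Our Results}

We answer this question for product distributions under Hamming distance. Let
\[
\Pi_r(\mu)=\Pr[\Poi(\ln(1/\mu))\le r]=\mu\sum_{j=0}^r\frac{\ln^j(1/\mu)}{j!},
\]
where $\Poi(\lambda)$ is a Poisson variable of mean $\lambda$.

\begin{theorem}[Informal: a dimension-free number of rounds]\label{inf:A}
For every product distribution and every set of measure at least $\mu$, a polynomial-time algorithm with $r$ rounds of queries reaches the set with probability $\approx\Pi_r(\mu)$ or more, and changes at most $\approx\sqrt{(n/2)\ln(1/\mu)}$ blocks on average.
\end{theorem}

In particular, $\lceil\log_2(1/\mu\delta)\rceil$ rounds give success probability $1-\delta$ in every dimension. For $\mu=1/2$, one, two and three rounds give $0.846$, $0.966$ and $0.994$. When $\mu$ or $\delta$ is polynomially small, a different algorithm needs fewer rounds. It also has the worst-case distance guarantee of \cite{EMM20}.

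\begin{theorem}[Informal: sublogarithmically many rounds always suffice]\label{inf:B}
An algorithm with running time $\poly(n/\mu\delta)$ and $O(\log n/\log\log n)$ rounds reaches the set with probability $1-\delta$, and never changes more than $O(\sqrt{n\ln(1/\mu\delta)})$ blocks.
\end{theorem}

\begin{theorem}[Informal: optimality]\label{inf:C}
Consider algorithms for the uniform distribution on $\bits^n$ that make $\poly(n)$ queries and change $n^{0.99}$ bits on average. For fixed $\mu$ and $r$, no $r$-round algorithm guarantees success probability $\Pi_r(\mu)+\Omega(1)$. For $\mu\le1/2$, success probability $0.99$ requires $\Omega(\min\{\ln(1/\mu),\log n/\log\log n\})$ rounds.
\end{theorem}

The formal versions are Theorems \ref{thm:A}, \ref{thm:B} and \ref{thm:C}. The distances themselves are not new: the first is the bound of Marton's coupling \cite{Mar86}, and the second is that of \cite{EMM20}. Our contribution is to attain them with the optimal number of rounds, which is exponentially smaller than before, or constant.

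\paragraph{Evasion and poisoning attacks.}
Through the reductions of \cite{MDM19,MM19}, we obtain black-box evasion attacks and correct-label poisoning attacks with the same parameters. For example, $\Pi_9(0.01)\approx0.980$ and $\Pi_{10}(0.01)\approx0.992$. So if a learner with $m$ examples errs on a chosen instance with probability $1\%$, then ten batches of training runs let the adversary raise this probability to $99\%$, replacing at most $1.52\sqrt m$ examples on average.

\paragraph{Our attacks are offline, and they have to be.}
The earlier attacks are online, meaning that they commit to each block before seeing the next. Ours read the whole input first. This cannot be avoided: an online attack that changes $o(n)$ blocks needs $\Omega(n)$ rounds to gain any constant advantage (Proposition \ref{prop:online}). We count only rounds of oracle queries. The computation between rounds takes polynomial time, and we do not claim that it has small parallel depth.

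\paragraph{Further related work.}
The non-adaptive lower bound in \cite[Section 6]{EMM20} says that a polynomially long list of points near the input, chosen without feedback, cannot be relied on to hit the set. This is consistent with our one-round attack, which computes its output from the answers and need not have queried it. Online attacks with smaller budgets are studied in \cite{EGMM21}.

Rounds of queries are a standard resource in optimization \cite{Nem94,BS18} and in sampling. For arbitrary distributions given by conditional marginals, sampling is possible in a sublinear number of rounds \cite{AGR24,ABC25}, and polynomially many are necessary \cite{AGR24}. Under covariance assumptions, stochastic localization gives samplers with polylogarithmically many rounds \cite{AHL23,ACV24}. Our problem is different. Sampling a point of the set takes one round of rejection sampling, and the whole difficulty is to stay close to a given input.

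\subsection{Technique: Undoing the Conditioning on Failure}

Let $f$ be the indicator of the set, and let $\avr(x_{\le i})$ be the average of $f$ over random continuations of the prefix $x_{\le i}$. Marton's coupling turns an unconditioned sample into a sample conditioned on an event. It needs the partial averages along its \emph{output}, so it is sequential. Run backwards, it turns a conditioned sample into an unconditioned one. It then needs the partial averages only along its \emph{input}, and these can all be estimated in one round. This asymmetry of triangular maps \cite{Ros52} is familiar from autoregressive flows \cite{PPM17}.

Our starting point is that the backward direction is enough for an attack. If $f(x)=0$, then $x$ is a sample conditioned on failure. One round turns it into a nearby unconditioned sample, which has a new chance $\mu$ of lying in the set. Repeating this takes about $1/\mu$ rounds, in every dimension.

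\subsubsection{Ideas behind the Proofs}

To get Theorem \ref{inf:A}, we keep partial progress instead of starting over.

\begin{construction}[Informal: the ratchet attack]
Fix closely spaced levels $\mu=\mu_0<\dots<\mu_J=1$. For $j=1,\dots,J$, scan the part of $x$ that is not yet frozen.
\begin{itemize}
\item {\bf Not tampering.} If the partial averages reach $\mu_j$, freeze $x$ up to that position and go to the next level. This needs no new queries.
\item {\bf Tampering.} Otherwise, the unfrozen part is a sample conditioned on never reaching $\mu_j$. Undo this conditioning, ask a new round of queries, and try the same level again.
\end{itemize}
\end{construction}

A try at level $j$ succeeds with probability $\mu_{j-1}/\mu_j$, so the total number of failures is nearly $\Poi(\ln(1/\mu))$. The same law appears, for the same reason, in nested sampling \cite{Ski06} and in the algorithm of Huber and Schott \cite{HS11}. Two issues remain: partial averages can jump over a level, and the changes made by different failures could add up to too much. We resolve both with a randomized stopping rule that hits each level exactly, in the spirit of the rising sun lemma \cite{KLS05}. The rule is chosen so that the expected total number of changes \emph{equals} the cost of a single run of Marton's coupling.

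For Theorem \ref{inf:B}, we reduce to the Boolean cube and reveal all bits gradually, by a discrete form of Eldan's stochastic localization \cite{Eld13}. We couple this process with its version conditioned on $f=1$, as in stochastic proofs of transport inequalities \cite{Leh13}. In each round we query along a predicted future path, and we reweight the answers for as long as the prediction stays close. Reweighting of this kind was used in parallel convex optimization in \cite{CJJ23}. The process runs for time $O(\log n)$, and we show that all but a few predictions last for time $\Omega(\log\log n)$.

For Theorem \ref{inf:C}, the target is the complement of a random union of Hamming balls with widely separated radii. The input lies in about $\Poi(\ln(1/\mu))$ of the balls and has to leave all of them. As in the layered constructions of \cite{Nem94,BS18}, each round uncovers only one layer: the largest undiscovered ball hides the smaller ones.

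\section{Preliminaries}

\paragraph{General notation.}
We write $\uD\equiv\mathbf u_1\times\dots\times\mathbf u_n$ for a product distribution whose blocks have at most $\ell$ bits, and $x\gets\uD$ for a sample. Prefixes are denoted by $x_{\le i}$ and $x_{<i}$. For a distribution $P$ and a Boolean function $f$, we write $(P\mid f)$ for $P$ conditioned on $f=1$. Hamming distance is $\HD$, total variation distance is $\TV$, and $t^+=\max\{t,0\}$.

\paragraph{Standard inequalities.}
Hoeffding's lemma states that $\Ex\e^{\kappa X}\le\exp(\kappa\Ex X+\kappa^2R^2/8)$ if $X$ lies in an interval of length $R$. Hoeffding's inequality states that a sum of $s$ independent such variables exceeds its mean by $t$ with probability at most $\exp(-2t^2/(sR^2))$. It also holds for sampling without replacement \cite{Hoe63}. We use Pinsker's inequality $2\TV^2\le\mathsf{KL}$, and Kolmogorov's inequality $\Pr[\max_{t\le N}|S_t|\ge a]\le\Ex S_N^2/a^2$ for martingales.

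\subsection{Basic Definitions for Round-Bounded Tampering}

\begin{definition}[Tampering in $r$ rounds]
A \emph{tampering algorithm} for $\uD$ receives $u\gets\uD$, a sampler for $\uD$, and an oracle for $f\colon\Supp(\uD)\to\bits$. It outputs $v\in\Supp(\uD)$, and we denote the distribution of $v$ by $\vD$.
\begin{itemize}
\item It uses \emph{$r$ rounds} if its queries to $f$ come in at most $r$ batches, each chosen before any of its answers are seen. The output is computed after the last batch.
\item It has \emph{average budget} $b$ if $\Ex\HD(u,v)\le b$, and \emph{worst-case budget} $b$ if always $\HD(u,v)\le b$.
\item It is \emph{online} if it must output $v_i$ before it receives $u_{i+1}$. An online algorithm may ask its batches at any times it chooses.
\end{itemize}
\end{definition}

\section{Few-Round Attacks from Computational Concentration of Products}

We first state our three theorems formally, and then derive the attacks on learners. The theorems are proved in Sections \ref{sec:A}, \ref{sec:B} and \ref{sec:C}.

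\begin{theorem}[Computational concentration in $r$ rounds]\label{thm:A}
For $\mu,\eta\in(0,1)$ and $r\ge1$, there is an $r$-round tampering algorithm with the following properties, for every product distribution $\uD$ and every Boolean $f$ with $\Ex f(\uD)\ge\mu$.
\begin{enumerate}
\item {\bf Achieved bias.} $\TV(\vD,(\uD\mid f))\le1-\Pi_r(\mu)+\eta$. In particular, $\Ex f(\vD)\ge\Pi_r(\mu)-\eta$.
\item {\bf Efficiency.} The running time is $\poly(n\ell r/(\mu\eta))$.
\item {\bf Average budget.} The average budget is $\sqrt{(n/2)\ln(1/\mu)}+\eta$.
\end{enumerate}
\end{theorem}

Since $\Ex 2^{\Poi(\lambda)}=\e^\lambda$, we have $1-\Pi_r(\mu)\le2^{-r-1}/\mu$. So $r=\lceil\log_2(1/\mu\delta)\rceil$ and $\eta=\delta/2$ give $\Ex f(\vD)\ge1-\delta$.

\begin{theorem}[Computational concentration in sublogarithmically many rounds]\label{thm:B}
For $n\ge3$, $\mu\in(0,1)$ and $\delta\in(0,1/2]$, there is a tampering algorithm with $O(\ln n/\ln\ln n)$ rounds, running time $\poly(n\ell/(\mu\delta))$ and worst-case budget $O(\sqrt{n\ln(1/\mu\delta)})$ that achieves $\Ex f(\vD)\ge1-\delta$ for every product distribution $\uD$ and every Boolean $f$ with $\Ex f(\uD)\ge\mu$. The implied constants are absolute.
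\end{theorem}

\begin{theorem}[Limits of $r$-round tampering]\label{thm:C}
Fix $\gamma\in(0,1)$. Let $\mu\in(0,1)$, $r\ge0$ and $Q\ge n$ be functions of $n$, with $\ln Q=n^{o(1)}$. Put
\[
k=\Big\lfloor\frac{\gamma\ln n}{20\ln\ln Q}\Big\rfloor,\qquad\lambda=\min\{k,\ln(1/\mu)\}.
\]
Let $\uD$ be uniform on $\bits^n$. Suppose an $r$-round algorithm, of any running time, makes at most $Q$ queries and has average budget $n^{1-\gamma}$ for every $f$ with $\Ex f(\uD)\ge\mu$. Then for some such $f$,
\[
\Ex f(\vD)\le\Pr[\Bin(k,1-\e^{-\lambda/k})\le r]+o(1).
\]
\end{theorem}

\begin{corollary}[Round complexity]
Fix $\gamma\in(0,1/2)$. Consider polynomial-time algorithms with average budget $n^{1-\gamma}$ that work for all product distributions and all $f$ of mean at least $\mu$. As $n\to\infty$, the following hold.
\begin{enumerate}
\item For fixed $\mu$ and $r$, the best success probability that $r$ rounds can guarantee is $\Pi_r(\mu)\pm o(1)$.
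\item If $\mu\to0$ and $\ln(1/\mu)=o(\log n/\log\log n)$, then success probability $0.99$ takes $(1\pm o(1))\ln(1/\mu)$ rounds.
\item If $1/\poly(n)\le\mu\le1/2$, then success probability $0.99$ takes $\Theta(\min\{\ln(1/\mu),\log n/\log\log n\})$ rounds.
\end{enumerate}
The upper bounds need only the budget $O(\sqrt{n\ln(1/\mu)})$.
\end{corollary}

\begin{proof}
The upper bounds follow from Theorems \ref{thm:A} and \ref{thm:B}, using Chebyshev's inequality for the Poisson variable in part 2. For the lower bounds, $Q=\poly(n)$ gives $k=\Theta(\log n/\log\log n)$. In part 1, the binomial variable of Theorem \ref{thm:C} converges to $\Poi(\ln(1/\mu))$. In general its variance is at most its mean. The mean is at least $\lambda/2$, and it is $(1-o(1))\lambda$ if $\lambda=o(k)$. Chebyshev's inequality now gives part 2, and also part 3 when $\lambda$ exceeds a large constant. For smaller $\lambda$, at least one round is needed, because the binomial variable is zero with probability $\e^{-\lambda}\le1/2$.
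\end{proof}

\subsection{Few-Round Evasion Attacks}

\begin{theorem}[Evasion]
Suppose the instances come from a product distribution of dimension $n$, and a hypothesis $h$ disagrees with the concept $c$ with probability at least $\mu$. Then an adversary with a sampler and $r$ rounds of queries to $h$ and $c$ causes misclassification with probability at least $\Pi_r(\mu)-\eta$, with the time and budget of Theorem \ref{thm:A}. With $O(\log n/\log\log n)$ rounds, it does so with probability at least $1-\delta$, with the time and budget of Theorem \ref{thm:B}.
\end{theorem}

\begin{proof}
Apply the two theorems to $f(x)=\one[h(x)\ne c(x)]$. A batch of queries to $f$ is one batch of queries to $h$ and $c$.
\end{proof}

\subsection{Few-Round Poisoning Attacks}

\begin{theorem}[Poisoning]
Let a deterministic learner $L$ receive $m$ independent examples labeled by $c$. Let $\mathsf{Bad}$ be an efficiently testable property that its hypothesis has with probability at least $\mu$, such as erring on a chosen instance. Then an adversary with a sampler and oracles for $c$ and $L$, who runs $L$ in $r$ batches, raises this probability to at least $\Pi_r(\mu)-\eta$. With $O(\log m/\log\log m)$ batches, it raises the probability to at least $1-\delta$. The times and budgets are those of Theorems \ref{thm:A} and \ref{thm:B} for $n=m$, and all inserted examples are correctly labeled.
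\end{theorem}

\begin{proof}
Let each block be a labeled example, and let $f(u)=\mathsf{Bad}(L(u))$. Each query is one run of $L$. The output lies in $\Supp(\uD)$, so its labels are correct.
\end{proof}

\section{Products are Concentrated in a Dimension-Free Number of Rounds}\label{sec:A}

We prove Theorem \ref{thm:A} in two steps. We first analyze the attack when partial averages are known exactly. We then replace $f$ by a nearby function whose partial averages can be computed exactly in one round.

\subsection{Biasing Attack Using Exact Partial Averages}

In this subsection, $f$ is a Boolean function on a product of $d$ finite sets. For a product distribution $P=p_1\times\dots\times p_d$, let $\mu_P=\Ex_Pf$ and $\avr_P(x_{\le i})=\Ex_P[f\mid x_{\le i}]$.

Fix a target $\theta\in(\mu_P,1]$ and a prefix $x_{<i}$ with $a:=\avr_P(x_{<i})<\theta$. Write $M(w)=\avr_P(x_{<i},w)$. With expectations over $w\gets p_i$, and with $0/0=0$, define
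\[
\beta=\frac{\Ex(M-\theta)^+}{\Ex(M-a)^+},\qquad
\alpha_i(w)=\begin{cases}
1&\text{if }M(w)\ge\theta,\\
0&\text{if }a\le M(w)<\theta,\\
\beta\cdot\dfrac{a-M(w)}{\theta-M(w)}&\text{if }M(w)<a.
\end{cases}
\]
Both $\beta$ and $\alpha_i(w)$ lie in $[0,1]$. Since $\Ex M=a$, we have $\Ex(a-M)^+=\Ex(M-a)^+$, and hence
\begin{equation}\label{eq:hit}
\Ex[\alpha_i\cdot(M-\theta)]=\Ex(M-\theta)^+-\beta\Ex(a-M)^+=0.
\end{equation}
It follows that
\begin{equation}\label{eq:q}
q_i(w)=p_i(w)\,(1-\alpha_i(w))\,\frac{\theta-M(w)}{\theta-a}
\end{equation}
is a probability distribution. It is supported on symbols with $M(w)<\theta$. The notation $\alpha_i,q_i$ suppresses the dependence on $x_{<i}$.

\begin{construction}[One trial]\label{con:trial}
Given $P$, $\theta$ and $x\in\Supp(P)$, scan $i=1,\dots,d$, and stop at $i$ with probability $\alpha_i(x_i)$. Until the scan stops, the partial averages stay below $\theta$, so this is well defined.
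\begin{itemize}
\item {\bf Success.} If the scan stops at $i$, leave $x$ unchanged. Let $P'$ be the product distribution whose first $i-1$ blocks are fixed to $x_{<i}$, whose $i$th block has distribution proportional to $p_i\alpha_i$, and whose later blocks are as in $P$.
\item {\bf Failure.} If the scan never stops, \emph{repair} $x$ into $x'$. Independently for each $i$, keep $x'_i=x_i$ with probability $\min\{1,p_i(x_i)/q_i(x_i)\}$, and otherwise draw $x'_i$ with probabilities proportional to $(p_i-q_i)^+$. Every $q_i$ is computed from the \emph{old} prefix $x_{<i}$.
\end{itemize}
The \emph{outcome} of the trial is $(i,x_{<i})$ in the first case, and the word ``failure'' in the second.
\end{construction}

\begin{claim}\label{clm:trial}
Let $x\gets P$, where $\mu_P>0$.
\begin{enumerate}
\item The trial succeeds with probability $\mu_P/\theta$.
\item Given any successful outcome, $x$ has distribution $P'$, and $\mu_{P'}=\theta$.
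\item Given failure, $x'$ has distribution $P$.
\item The average of $(P'\mid f)$, given success, is $(P\mid f)$.
\end{enumerate}
\end{claim}

\begin{proof}
The trial can fail on $x$ only if all partial averages of $x$ are below $\theta$. In particular $f(x)<\theta\le1$, so $f(x)=0$. For such $x$, the product of \eqref{eq:q} over $i$ telescopes:
\begin{equation}\label{eq:tel}
\Pr[x\text{ is drawn and the trial fails}]=\prod_ip_i(x_i)(1-\alpha_i(x_i))=\frac{\theta-\mu_P}{\theta}\prod_iq_i(x_i).
\end{equation}
Drawing blocks successively from $q_1,\dots,q_d$ produces only such $x$. Summing \eqref{eq:tel} therefore proves part 1. It also shows that $x_i$ has distribution $q_i$ given failure and $x_{<i}$. This remains true given $x'_{<i}$ as well, since $x'_{<i}$ depends only on $x_{<i}$ and independent coins. The repair of block $i$ is the maximal coupling of $q_i$ with $p_i$. So $x'_i$ has distribution $p_i$ given failure, $x_{<i}$ and $x'_{<i}$, which proves part 3.

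Stopping at $i$ depends only on $x_{\le i}$ and independent coins. Hence $x$ has distribution $P'$ given the outcome, and $\mu_{P'}=\theta$ by \eqref{eq:hit}. This is part 2. Finally, the trial cannot fail on a point $y$ with $f(y)=1$, so $P(y)=\Ex[\one_{\rm success}P'(y)]$. Dividing by $\mu_P=\theta\Pr[\text{success}]$ gives part 4.
\end{proof}

To count changes we use the potential
\[
D_i(P)=\tfrac12\Ex_{x\gets P}\big|\avr_P(x_{\le i})-\avr_P(x_{<i})\big|.
\]

\begin{claim}\label{clm:cost}
For $x\gets P$ and every $i$,
\[
D_i(P)=\theta\cdot\Pr[\text{failure and }x'_i\ne x_i]+\Ex[\one_{\rm success}D_i(P')].
\]
\end{claim}

\begin{proof}
We split both sides according to what the scan does before position $i$. Suppose it stops before $i$. Given the outcome, $x$ has distribution $P'$, and $\avr_P$ agrees with $\avr_{P'}$ on $x_{<i}$ and $x_{\le i}$. So the conditional contribution to each side is $D_i(P')$.

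Now condition on the scan reaching $i$ with prefix $x_{<i}$. By \eqref{eq:q},
\[
(\theta-a)(p_i-q_i)=p_i\cdot\big[(M-a)-\alpha_i\cdot(M-\theta)\big].
\]
In the three cases that define $\alpha_i$, the quantity $\alpha_i\cdot(M-\theta)$ equals $M-\theta$, $0$ and $\beta(M-a)$. In each case it lies between $0$ and $M-a$. Taking absolute values and summing over $w$ therefore gives
\begin{equation}\label{eq:split}
\tfrac12\Ex|M-a|=(\theta-a)\TV(p_i,q_i)+\tfrac12\Ex[\alpha_i\cdot|M-\theta|].
\end{equation}
The left side is the conditional contribution to $D_i(P)$. Telescoping as in \eqref{eq:tel}, from position $i$ on, the trial fails with conditional probability $(\theta-a)/\theta$. Given failure, block $i$ changes with probability $\TV(p_i,q_i)$. So the first term on the right is $\theta$ times the conditional probability of failing and changing block $i$. The second term is the probability of stopping at $i$ times the resulting $D_i(P')$. If the scan stops after $i$, then block $i$ is fixed in $P'$ and $D_i(P')=0$.
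\end{proof}

\begin{construction}[The ratchet attack]\label{con:ratchet}
Let $P_0$ be the uniform distribution, let $\mu_0=\mu_{P_0}>0$, and let $J\ge1$. The input is $x\gets P_0$. If $\mu_0=1$, output $x$. Otherwise put $\mu_j=\mu_0+j(1-\mu_0)/J$. For $j=1,\dots,J$, run trials on $(P_{j-1},\mu_j,x)$ until one succeeds, replacing $x$ by $x'$ after each failure. Let $P_j$ be the distribution $P'$ of the successful trial. At the end, output $x$.
\end{construction}

\begin{lemma}\label{lem:ideal}
Construction \ref{con:ratchet} has the following properties.
\begin{enumerate}
\item Its output has distribution $(P_0\mid f)$.
\item The number of repairs is within total variation distance $1/(J\mu_0^2)$ of $\Poi(\ln(1/\mu_0))$.
\item For each $n\le d$, the expected total number of changes made to the first $n$ blocks, counted over all repairs, is at most $\sqrt{(n/2)\ln(1/\mu_0)}$.
\end{enumerate}
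\end{lemma}

\begin{proof}
Assume $\mu_0<1$. By parts 2 and 3 of Claim \ref{clm:trial} and induction, the following holds at the start of every trial at level $j$: given all earlier outcomes, $x$ has distribution $P_{j-1}$, and $\mu_{P_{j-1}}=\mu_{j-1}$. So both claims apply to every trial.

By part 4 of Claim \ref{clm:trial}, the average of $(P_J\mid f)$ is $(P_0\mid f)$. Given all outcomes, the output has distribution $P_J$, which equals $(P_J\mid f)$ because $\mu_J=1$. This proves part 1.

Let $\lambda_j=\ln(\mu_j/\mu_{j-1})\le1/(J\mu_0)$. The numbers $G_j$ of failures at the different levels are independent, with $\Pr[G_j\ge t]=(1-\e^{-\lambda_j})^t$. Both $G_j$ and $\Poi(\lambda_j)$ are zero with probability $\e^{-\lambda_j}$, and each is at least $2$ with probability at most $\lambda_j^2$. So their distance is at most $\lambda_j^2$. Summing over $j$ proves part 2.

Given $P_{j-1}$, the expected number of trials at level $j$ is $\mu_j/\mu_{j-1}$. Dividing Claim \ref{clm:cost} by $\mu_{j-1}$ thus gives
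\[
\frac{D_i(P_{j-1})}{\mu_{j-1}}=\Ex[\text{changes to block $i$ at level $j$}\mid P_{j-1}]+\Ex\Big[\frac{D_i(P_j)}{\mu_j}\Bigm|P_{j-1}\Big].
\]
Since $D_i(P_J)=0$, block $i$ changes exactly $D_i(P_0)/\mu_0$ times in expectation.

We finish with Marton's argument \cite{Mar86}. Under $(P_0\mid f)$, the prefix $x_{<i}$ has density $\avr_{P_0}(x_{<i})/\mu_0$ with respect to the uniform distribution, and the next block has conditional density $\avr_{P_0}(x_{\le i})/\avr_{P_0}(x_{<i})$. Let $t_i$ be the total variation distance of this conditional distribution from uniform. Then $\Ex t_i=D_i(P_0)/\mu_0$, with the expectation under $(P_0\mid f)$. Pinsker's inequality and the chain rule give $2\sum_i\Ex t_i^2\le\mathsf{KL}((P_0\mid f)\,\|\,P_0)=\ln(1/\mu_0)$. Part 3 follows by Cauchy--Schwarz.
\end{proof}

\begin{remark}[What a trial needs to know]\label{rem:needs}
Every $P_j$ consists of a fixed prefix, one reweighted block, and uniform later blocks. The fixed blocks play no role in a trial. So all trials on $x$, and the repair of $x$, can be carried out from the values $\avr_{P_0}(x_{<i},w)$ for all $i$ and $w$. New values are needed only after a repair.

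The numbers involved also stay short. In the reweighted block, all symbols with $M(w)>a$ have had $\alpha_i(w)=1$ at every earlier success in that block, so they have equal weight. The weights therefore cancel in $\beta$. Thus $\alpha_i$ is a simple rational expression in the levels and the values above, and every weight is a normalized product of at most $J$ such expressions.
\end{remark}

\subsection{Polynomial-time Biasing Attack Using a Surrogate Function}

Let $\zeta=1/\lceil Cn/(\mu\eta^2)\rceil$ for a large constant $C$. Put $k=J=\zeta^{-3}$ and $B=\lceil5n^2\zeta^{-2}\ln(4k^n/\zeta)\rceil$.

\begin{construction}[The $r$-round attack]\label{con:poly}
The input is $u\gets\uD$.
\begin{enumerate}
\item {\bf Small alphabets.} Draw $x\in[k]^n$ uniformly. Form a table $T$ with $T_i(x_i)=u_i$, and with $T_i(w)$ a fresh sample of $\mathbf u_i$ for each $w\ne x_i$. For $y\in[k]^n$, write $T(y)=(T_1(y_1),\dots,T_n(y_n))$ and $f_T(y)=f(T(y))$.
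\item {\bf A surrogate.} Draw $\omega^1,\dots,\omega^B\in[k]^n$ uniformly, once and for all. They define the functions
\begin{gather*}
\est(y_{\le i})=\frac1B\sum_{b=1}^Bf_T(y_{\le i},\omega^b_{>i}),\\
g_0(y)=\est(\emptyset)+\sum_{i=1}^n\Big(\est(y_{\le i})-\frac1k\sum_{w\in[k]}\est(y_{<i},w)\Big),\qquad g=\frac{g_0+\zeta}{1+2\zeta}.
\end{gather*}
The values of $g$ are multiples of $1/K$, where $K=Bk(1/\zeta+2)$. Define $f'(y,w)=\one[w\le Kg(y)]$ on $[k]^n\times[K]$.
\item {\bf The attack.} Append a uniform $x_{n+1}\in[K]$ to $x$, and run Construction \ref{con:ratchet} for $f'$ with $d=n+1$. Halt immediately after the $r$th repair if there is one. Output $T(y)$, where $y$ consists of the first $n$ blocks of the current vector. If a step is undefined, output $u$.
\end{enumerate}
\end{construction}

Let $\mu_f=\Ex f(\uD)$. Call $(T,\omega)$ \emph{good} if the mean of $f_T$ is within $\zeta$ of $\mu_f$, and every value $\est(y_{\le i})$ is within $\zeta/(3n)$ of the corresponding partial average of $f_T$.

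\begin{claim}\label{clm:good}
The vector $x$ is independent of $(T,\omega)$, and $(T,\omega)$ is good with probability at least $1-2\zeta$. If it is good, then $0\le g\le1$ and $|g-f_T|\le2\zeta$ everywhere, and the values required by Remark \ref{rem:needs} for $f'$ can be computed exactly in one round.
\end{claim}

\begin{proof}
For every value of $x$, the entries $T_i(w)$ are independent samples of $\mathbf u_i$. This proves the independence.

For fixed $y$, the $k$ shifts $y+(t,\dots,t)\bmod k$ use disjoint entries of $T$. So the average of $f_T$ over these shifts has expectation $\mu_f$ and variance at most $1/k$. The mean of $f_T$ is an average of such averages, and its variance is also at most $1/k$. By Chebyshev's inequality, the first condition fails with probability at most $\zeta$. By Hoeffding's inequality and a union bound over at most $2k^n$ prefixes, so does the second.

With true partial averages in place of $\est$, the formula for $g_0$ telescopes to $f_T$. In the good case we thus have $|g_0-f_T|\le(2n+1)\zeta/(3n)\le\zeta$, which gives the bounds on $g$. In particular, the average of $f'(y,\cdot)$ is $g(y)$. The $i$th summand in $g_0$ has mean zero given $y_{<i}$, so the partial averages of $g_0$ are exactly the truncations of the sum. All required values at a vector with first $n$ blocks $y$ are therefore determined by $\est(\emptyset)$ and the numbers $\est(y_{<i},w)$ for $i\le n$ and $w\in[k]$. These take one batch of $(nk+1)B$ queries.
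\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
Construction \ref{con:poly} asks one batch at the start and one after each of the first $r-1$ repairs. It runs at most $J+r$ trials, each in polynomial time by Remark \ref{rem:needs}. Its random choices have rational probabilities, and fair bits simulate them with exponentially small error.

Fix a good $(T,\omega)$. The mean $\mu_0$ of $f'$ satisfies $|\mu_0-\mu_f|\le3\zeta$, so $\ln(1/\mu_0)\le\ln(1/\mu)+6\zeta/\mu$. The vector changes only at repairs. Hence halting affects the output only if the full run has more than $r$ repairs. By Lemma \ref{lem:ideal}, this has probability at most $1-\Pi_r(\mu)+O(\zeta/\mu)$.

In the full run, $y$ has density $g/\mu_0$ with respect to the uniform distribution on $[k]^n$, and
\[
\Ex\Big|\frac g{\mu_0}-\frac{f_T}{\mu_f}\Big|\le\frac{\Ex|g-f_T|+|\mu_0-\mu_f|}{\mu_f}\le\frac{5\zeta}\mu.
\]
For a random table and an independent uniform $y$, the point $T(y)$ has distribution $\uD$. So for every set $\mathcal A$,
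\[
\Ex_{T,y}\Big[\frac{f_T(y)}{\mu_f}\one[T(y)\in\mathcal A]\Big]=\Pr[(\uD\mid f)\in\mathcal A].
\]
Pairs $(T,\omega)$ that are not good contribute at most $2\zeta/\mu$ to this expectation, and at most $2\zeta$ to $\Pr[\vD\in\mathcal A]$. Altogether, $\TV(\vD,(\uD\mid f))\le1-\Pi_r(\mu)+O(\zeta/\mu)$.

Finally, $\HD(u,v)$ is at most the number of changes that the full run makes to the first $n$ blocks. By Lemma \ref{lem:ideal}, the average budget is at most
\[
\sqrt{(n/2)\ln(1/\mu)}+\sqrt{3n\zeta/\mu}+2n\zeta.
\]
For large $C$, the errors in the bias and in the budget are both below $\eta$.
\end{proof}

\section{Products are Concentrated in Sublogarithmically Many Rounds}\label{sec:B}

We derive Theorem \ref{thm:B} from the following statement about the Boolean cube.

\begin{lemma}\label{lem:cube}
Let $n$ exceed a suitable constant, let $0<\eps\le1/100$, and put $\Lambda=\ln(1/\eps)$. There is an algorithm with $O(\ln n/\ln\ln n)$ rounds, running time $\poly(n/\eps)$ and worst-case budget $56\sqrt{n\Lambda}$ with the following property. For every $g\colon\{\pm1\}^n\to\bits$ of mean at least $\eps$, it maps a uniform $x$ to a point $y$ with $\Pr[g(y)=0]\le10\eps$.
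\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:B}]
In the first round, query $\lceil\ln(2/\delta)/\mu\rceil$ fresh samples, and let $w$ be the first with $f(w)=1$. It exists with probability at least $1-\delta/2$. Given that it exists, it has distribution $(\uD\mid f)$ and is independent of $u$. If $n$ is below the constant of Lemma \ref{lem:cube}, output $w$.

Otherwise draw $x\in\{\pm1\}^n$ uniformly, and set $T_i(x_i)=u_i$ and $T_i(-x_i)=w_i$. Run Lemma \ref{lem:cube} on $x$, with $g=f\circ T$ and $\eps=\mu\delta/100$, and output $T(y)$. The bounds on rounds, time and budget are immediate.

To bound the failure probability, let $\Ex_0$ refer to the experiment in which $w\gets\uD$ is not conditioned. In that experiment, $x$ is uniform and independent of $T$. The real experiment has density $g(-x)/\mu_f$ with respect to it, where $\mu_f=\Ex f(\uD)\ge\mu$. Writing $\mu_g$ for the mean of $g$, we obtain
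\[
\Pr[g(y)=0]\le\frac{\Ex_0\big[g(-x)\one[\mu_g<\eps]\big]+\Ex_0\big[\one[\mu_g\ge\eps,\ g(y)=0]\big]}{\mu}\le\frac{\eps+10\eps}\mu\le\frac\delta2.\qedhere
\]
\end{proof}

\subsection{Biasing Attack Using Exact Tilted Averages}

For $z\in\mathbb R^n$, let $\pi_z(y)=\prod_i\e^{z_iy_i}/(2\cosh z_i)$. This is the product distribution on $\{\pm1\}^n$ with mean $\tanh z$, where $\tanh$ acts coordinatewise. Put
\[
F(z)=\Ex_{y\gets\pi_z}[g(y)],\qquad G_i(z)=\Ex_{y\gets\pi_z}[g(y)y_i].
\]
Define the step size $\tau$ by $\e^\tau=1+1/\lceil16n^4/\eps\rceil$, and let $N=\lceil3\tau^{-2}\ln n\rceil$ and $S=nN$. Since $\ln\cosh\tau\ge\tau^2/3$, we have
\begin{equation}\label{eq:par}
(\cosh\tau)^N\ge n,\qquad N\tau^2\le4\ln n,\qquad4n^3\tau^3N\le\eps.
\end{equation}
Our walks start at $0\in\mathbb R^n$ and take $S$ steps. Step $t$ adds $\pm\tau$ to coordinate $i=i(t)$, where $i(t)\equiv t\pmod n$.

\paragraph{The free experiment.}
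From position $z$, step $t$ goes up with probability
\[
p_t(z)=\frac{1+\tanh\tau\tanh z_i}2=\frac{\cosh(z_i+\tau)}{2\cosh\tau\cosh z_i}.
\]
At the final position $z$, we draw an \emph{end point} $y\gets\pi_z$. The probability of the step $\pm\tau$, multiplied by $\pi_{z\pm\tau e_i}(y)$, equals $\pi_z(y)(1\pm y_i\tanh\tau)/2$. So the experiment has a second description: draw $y$ uniformly, and then take independent steps that go up with probability $(1+y_i\tanh\tau)/2$. The same identity shows that, given the walk up to a position $z$, the end point has distribution $\pi_z$. In particular, $\tanh z$ is a martingale.

\paragraph{The conditioned experiment.}
This is the free experiment conditioned on $g(y)=1$. By Bayes' rule, step $t$ goes up with probability
\begin{equation}\label{eq:pstar}
p^*_t(z)=p_t(z)\frac{F(z+\tau e_i)}{F(z)}=\frac12\Big(1+\tanh\tau\cdot\frac{G_i(z)}{F(z)}\Big),
\end{equation}
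and the end point is drawn from $(\pi_z\mid g)$. Every event is at most $1/\eps$ times as likely as in the free experiment. The first $t$ steps of the conditioned walk $z^*$ have density $F(z^*_t)/F(0)$ with respect to the free walk, so
\begin{equation}\label{eq:invF}
\Ex[1/F(z^*_t)]=1/F(0)\le1/\eps.
\end{equation}

\begin{construction}[Coupled walks]\label{con:walk}
Given a uniform $x$, sample a free walk $z_0,\dots,z_S$ with end point $x$, using the second description. Draw $U_t$ uniformly from $[0,p_t(z_{t-1})]$ if step $t$ goes up, and from the rest of $[0,1]$ otherwise. Let $z^*$ be the walk whose step $t$ goes up exactly when $U_t\le p^*_t(z^*_{t-1})$. Output $y\gets(\pi_{z^*_S}\mid g)$.
\end{construction}

Averaged over $x$, the numbers $U_t$ are independent and uniform on $[0,1]$. So $(z,x)$ is a free experiment and $(z^*,y)$ is a conditioned one. All conditional expectations at step $t$ below are given $U_1,\dots,U_{t-1}$. Let $d_t=p^*_t(z^*_{t-1})-p_t(z^*_{t-1})$.

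\begin{claim}\label{clm:energy}
With probability at least $1-\eps$, we have $\sum_td_t^2\le3\Lambda$.
\end{claim}

\begin{proof}
Write $p=p_t(z^*_{t-1})$ and $p^*=p^*_t(z^*_{t-1})$. By \eqref{eq:pstar} and its analogue for a step down, the conditional mean of $\sqrt{F(z^*_{t-1})/F(z^*_t)}$ is $A=\sqrt{pp^*}+\sqrt{(1-p)(1-p^*)}$. Cauchy--Schwarz gives $2|d_t|\le\sqrt{(2-2A)(2+2A)}$, so $A\le\sqrt{1-d_t^2}\le\e^{-d_t^2/2}$. Thus $\exp(\frac12\sum_{s\le t}d_s^2)/\sqrt{F(z^*_t)}$ is a supermartingale. As $F\le1$, we get $\Ex\exp(\frac12\sum_td_t^2)\le\eps^{-1/2}$. Now apply Markov's inequality.
\end{proof}

\begin{claim}\label{clm:dist}
With probability at least $1-5\eps$, we have $\HD(x,y)\le56\sqrt{n\Lambda}$.
\end{claim}

\begin{proof}
We may assume $\Lambda\le n$. Let $\sigma_t=\frac12(\tanh(z_{t-1,i}+\tau)-\tanh(z_{t-1,i}-\tau))$, and define $\sigma^*_t$ in the same way from $z^*$. We first show that
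\begin{equation}\label{eq:free}
\sum_t\sigma_t^2\le34n\qquad\text{and}\qquad\|x-\tanh z_S\|_1\le1+2\sqrt{n\Lambda}
\end{equation}
each fail with probability at most $\eps^2$.

At step $t$, the increment of $\tanh z_{t,i}$ has conditional mean zero and variance at least $(1-\tau^2)\sigma_t^2\ge\frac34\sigma_t^2$. So the increment $X$ of $\|\tanh z_t\|_2^2$ has conditional mean at least $\frac34\sigma_t^2$. Its two possible values differ by at most $4\sigma_t$. By Hoeffding's lemma, the conditional mean of $\e^{-X/8}$ is at most $\e^{-\sigma_t^2/16}$. Since $\|\tanh z_S\|_2^2\le n$, it follows that $\Ex\exp(\sum_t\sigma_t^2/16)\le\e^{n/8}$. Hence $\sum_t\sigma_t^2>2n+32\Lambda$ has probability at most $\eps^2$.

The terms $|x_i-\tanh z_{S,i}|$ are independent and lie in $[0,2]$. By the formula for $p_t$, each step in coordinate $i$ divides the mean of $1/\cosh z_{t,i}$ by $\cosh\tau$. So by \eqref{eq:par},
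\[
\Ex|x_i-\tanh z_{S,i}|=\Ex[1/\cosh^2z_{S,i}]\le\Ex[1/\cosh z_{S,i}]\le1/n.
\]
Hoeffding's inequality now gives the second bound in \eqref{eq:free}. By the comparison of the two experiments, each of the bounds \eqref{eq:free} fails for $(z^*,y)$ with probability at most $\eps$.

It remains to bound $W_t=\|\tanh z_t-\tanh z^*_t\|_1$. Before step $t$, the $i$th coordinates of the two walks differ by a multiple of $2\tau$. If they are unequal, the step cannot reverse their order. The increment of $W_t$ is then, up to a known sign, the difference of the increments of $\tanh z_{t,i}$ and $\tanh z^*_{t,i}$. These have conditional means $0$ and $2d_t\sigma^*_t$. If the coordinates are equal, they separate with probability $|d_t|$, and then $W_t$ grows by $2\sigma^*_t$. In both cases the increment has conditional mean at most $2|d_t|\sigma^*_t$, and it lies in an interval of length $2\sigma_t+2\sigma^*_t$. By Hoeffding's lemma, for $\kappa>0$ the conditional mean of $\e^{\kappa(W_t-W_{t-1})}$ is at most
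\[
\exp\big(2\kappa|d_t|\sigma^*_t+\tfrac12\kappa^2(\sigma_t+\sigma^*_t)^2\big)\le\exp\big(d_t^2+\kappa^2\sigma_t^2+2\kappa^2(\sigma^*_t)^2\big).
\]
By Markov's inequality for the resulting supermartingale, with probability at least $1-\eps$,
\[
\kappa W_S\le\Lambda+\sum_td_t^2+\kappa^2\sum_t\big(\sigma_t^2+2(\sigma^*_t)^2\big).
\]
Take $\kappa=\sqrt{\Lambda/n}$. With Claim \ref{clm:energy} and \eqref{eq:free} for both walks, this gives $W_S\le106\sqrt{n\Lambda}$. Then $2\HD(x,y)=\|x-y\|_1\le W_S+2+4\sqrt{n\Lambda}\le112\sqrt{n\Lambda}$. The failure probabilities add up to at most $4\eps+2\eps^2\le5\eps$.
\end{proof}

\subsection{Polynomial-time Biasing Attack Using Predicted Walks}

We divide the steps into \emph{phases}. The first starts at time $0$. In a phase that starts at time $t_0$, the \emph{prediction} $\hat z$ is the walk with $\hat z_{t_0}=z^*_{t_0}$ whose step $t$ goes up exactly when $U_t\le p_t(\hat z_{t-1})$. The whole prediction can be computed at time $t_0$ without queries. The phase ends at the first time $t$ with $\|z^*_t-\hat z_t\|_2^2>\Lambda$, and the next phase starts at that time.

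\begin{claim}\label{clm:phases}
With probability at least $1-2\eps$, there are $O(\ln n/\ln\ln n)$ phases.
\end{claim}

\begin{proof}
Consider the increment of $z^*_{t,i}-\hat z_{t,i}$ at step $t$, using the prediction of the phase that contains this step. Its conditional mean is $2\tau(p^*_t(z^*_{t-1})-p_t(\hat z_{t-1}))$, which is at most
\begin{equation}\label{eq:drift}
2\tau|d_t|+\tau^2|z^*_{t-1,i}-\hat z_{t-1,i}|
\end{equation}
in absolute value. Let $\xi_t$ be the increment minus this mean. Both step probabilities lie in $[\frac{1-\tau}2,\frac{1+\tau}2]$, so the increment is nonzero with probability at most $\tau$, and $\Ex\xi_t^2\le4\tau^3$. For each coordinate, apply Kolmogorov's inequality to the $N$ variables $\xi_t$ that belong to it. By \eqref{eq:par}, with probability at least $1-\eps$ all their partial sums, in all coordinates, are at most $1/n$ in absolute value. Assume this event and that of Claim \ref{clm:energy}.

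Let $K=\lfloor(\ln\ln n)/(8\tau^2)\rfloor$. At most $N/K=O(\ln n/\ln\ln n)$ phases have more than $Kn$ steps. Consider any other phase, except the last one. It visits each coordinate at most $K$ times. Let $E_i$ be the sum of $d_t^2$ over its visits to coordinate $i$, and let $E=\sum_iE_i$. Let $\Delta_s$ be the value of $|z^*_{t,i}-\hat z_{t,i}|$ after $s$ of these visits, so that $\Delta_0=0$. By \eqref{eq:drift} and Cauchy--Schwarz,
\[
\Delta_s\le\frac2n+2\tau\sqrt{KE_i}+\tau^2\sum_{s'<s}\Delta_{s'}.
\]
By induction, $\Delta_s\le(1+\tau^2)^s(2/n+2\tau\sqrt{KE_i})$. Both $(1+\tau^2)^K$ and $\tau\sqrt K$ are at most $(\ln n)^{1/8}$. So at the end of the phase, for large $n$,
\[
\sqrt\Lambda<\|z^*_t-\hat z_t\|_2\le1+2(\ln n)^{1/4}\sqrt E.
\]
Since $\Lambda\ge4$, this forces $E\ge\Lambda/(16\sqrt{\ln n})$. As $\sum_td_t^2\le3\Lambda$, there are at most $48\sqrt{\ln n}$ such phases.
\end{proof}

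\begin{proof}[Proof of Lemma \ref{lem:cube}]
We simulate Construction \ref{con:walk} with one round per phase. Let $B=\lceil S^2/\eps^5\rceil$. At the start $t_0$ of a phase, draw $B$ fresh samples from $\pi_{\hat z_t}$ for every $t\ge t_0$, and query all of them. To take step $t+1$, let $\tilde F$ and $\tilde G$ be the averages of
\[
g(w)\frac{\pi_{z^*_t}(w)}{\pi_{\hat z_t}(w)}\qquad\text{and}\qquad w_i\,g(w)\frac{\pi_{z^*_t}(w)}{\pi_{\hat z_t}(w)}
\]
over the samples $w$ for time $t$, where $i=i(t+1)$. Use $\tilde G/\tilde F$, with $0/0=0$, in place of $G_i/F$ in \eqref{eq:pstar}. In a last round, query $B$ samples from $\pi_{z^*_S}$ and output the first with $g=1$. Output $x$ instead if there is none, or if the bound of Claim \ref{clm:dist} or Claim \ref{clm:phases} would be exceeded.

For the analysis, compute these estimates along the exact run. The simulation follows the exact run until some $U_{t+1}$ falls between the exact and the estimated probability. The estimators are unbiased for $F=F(z^*_t)$ and $G_i=G_i(z^*_t)$. Since $(\ln\cosh)''\le1$, for all $z,\hat z$ we have
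\[
\Ex_{\pi_{\hat z}}\Big[\Big(\frac{\pi_z}{\pi_{\hat z}}\Big)^2\Big]=\prod_j\frac{\cosh(2z_j-\hat z_j)\cosh\hat z_j}{\cosh^2z_j}\le\exp(\|z-\hat z\|_2^2).
\]
Before each step of a phase, the right side is at most $\e^\Lambda=1/\eps$. So each estimator has expected error at most $(\eps B)^{-1/2}$. Because $|\tilde G|\le\tilde F$,
\[
\Big|\frac{\tilde G}{\tilde F}-\frac{G_i}F\Big|\le\frac{|\tilde G-G_i|+|\tilde F-F|}F.
\]
The estimates depend only on $U_1,\dots,U_t$ and fresh samples, so they are independent of $U_{t+1}$. By \eqref{eq:invF}, the probability that any step differs is at most $S(\eps B)^{-1/2}/\eps\le\eps$.

The last round finds no point with probability $\Ex(1-F(z^*_S))^B\le\Ex[1/(BF(z^*_S))]\le\eps$. When it finds one, that point has distribution $(\pi_{z^*_S}\mid g)$. Since $\e^\tau$ is rational, all probabilities and weights are rationals of polynomial length. The $U_t$ are used only in comparisons, so generating all random choices to polynomially many bits adds error at most $\eps$. With Claims \ref{clm:dist} and \ref{clm:phases}, the total failure probability is at most $10\eps$.
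\end{proof}

\section{The Number of Rounds is Optimal}\label{sec:C}

\subsection{Lower Bound for Offline Attacks}

We use the notation of Theorem \ref{thm:C} and take $n$ large. Put $L=(\ln Q)^2$ and
\[
\theta_j=\frac{L^{4j}}{\sqrt n},\qquad R_j=\Big\lfloor\frac{n(1-\theta_j)}2\Big\rfloor,\qquad s_j=\frac n{L^{8j+4}}.
\]
We have $L=n^{o(1)}$, $L^{8k}\le n^{0.8\gamma}$ and $\lambda\le k\le\ln n\le\sqrt L$. It follows that $n^{1-\gamma}=o(s_k)$, and that for $1\le j\le k$,
\[
\theta_j\le1/L,\qquad n\theta_j^2\ge L^8,\qquad s_j=\frac1{L^4\theta_j^2},\qquad s_{j-1}=\frac{L^4}{\theta_j^2}.
\]
A \emph{ball of level $j$} is a Hamming ball of radius $R_j$. If such a ball has center $c$ and contains $x$, the \emph{depth} of $x$ in it is $\Delta=R_j-\HD(x,c)$. The depth is \emph{typical} if $1/(L\theta_j)\le\Delta\le L/\theta_j$.

\begin{claim}\label{clm:ball}
Fix $x,y\in\bits^n$ and $j\in[k]$, and choose a uniformly random ball of level $j$ containing $x$.
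\begin{enumerate}
\item $\Pr[\Delta>L/\theta_j]\le\e^{-2L}$, and $\Delta$ is typical with probability $1-O(1/L)$.
\item If $\HD(x,y)\le s_j$, then given any typical depth, the ball misses $y$ with probability at most $\e^{-L^2/8}$.
\item If $\HD(x,y)\ge s_{j-1}$, then given any depth $\Delta\le L/\theta_j$, the ball contains $y$ with probability at most $\e^{-L^2/8}$.
\end{enumerate}
\end{claim}

\begin{proof}
Write $\theta=\theta_j$ and $R=R_j$. We have
\[
\frac{\Pr[\Delta=t+1]}{\Pr[\Delta=t]}=\frac{R-t}{n-R+t+1}\le\frac{1-\theta}{1+\theta}\le\e^{-2\theta}.
\]
So $\Pr[\Delta\ge t]\le\e^{-2\theta t}$, which gives the tail bound. For $t\le1/\theta$, the same ratio is at least $(1-2\theta)/(1+2\theta)\ge\e^{-5\theta}$. The first $1/\theta$ probabilities are therefore within a constant factor of the largest one, so all probabilities are $O(\theta)$. Hence $\Pr[\Delta<1/(L\theta)]=O(1/L+\theta)=O(1/L)$.

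Now fix $\Delta\le L/\theta$, and put $D=R-\Delta$ and $s=\HD(x,y)$. We may assume $s>0$. The center $c$ differs from $x$ on a uniformly random set of $D$ positions. So $Z=\HD(y,c)-D$ is a sum of $s$ signs sampled without replacement, and its mean $s(1-2D/n)$ lies in $[s\theta,2s\theta]$. By Hoeffding's inequality, a deviation by $t$ in a given direction has probability at most $\e^{-t^2/(2s)}$. The ball contains $y$ exactly when $Z\le\Delta$.

In part 2, $\Ex Z\le2/(L^4\theta)\le\Delta/2$, so $\Pr[Z>\Delta]\le\e^{-\Delta^2/(8s)}\le\e^{-L^2/8}$. In part 3, $\Delta\le s\theta/2$, so $\Pr[Z\le\Delta]\le\e^{-s\theta^2/8}\le\e^{-L^4/8}$.
\end{proof}

If $\lambda\le1/L$, the binomial probability in Theorem \ref{thm:C} is $1-o(1)$ and there is nothing to prove. So assume $\lambda'=\lambda-1/L>0$.

\begin{construction}[A random target set]
Let $V_j$ be the number of points in a ball of level $j$. Independently for every $j\in[k]$ and $c\in\bits^n$, take $\Poi(\lambda'/(kV_j))$ copies of the ball of level $j$ with center $c$. Let $f(y)=1$ if $y$ lies in none of the chosen balls.
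\end{construction}

For a fixed $x$, the number of chosen balls of level $j$ that contain $x$ is $\Poi(\lambda'/k)$, independently over $j$. Given these numbers, the balls are independent and uniform among those of their level that contain $x$. They are also independent of the chosen balls that miss $x$.

\begin{claim}\label{clm:measure}
With probability $1-o(1)$, the mean $\mu_f$ of $f$ is at least $\mu$.
\end{claim}

\begin{proof}
We have $\Ex\mu_f=\e^{-\lambda'}$ and $\Pr[f(x)=f(y)=1]=\e^{-2\lambda'+\nu}$, where $\nu\le\lambda'$ is the expected number of chosen balls that contain both $x$ and $y$. If $\HD(x,y)\ge n/4\ge s_0$, parts 1 and 3 of Claim \ref{clm:ball} give $\nu\le\lambda'(\e^{-2L}+\e^{-L^2/8})\le\e^{-L}$. The remaining pairs form a fraction at most $\e^{-n/8}$ of all pairs. Thus
\[
\frac{\operatorname{Var}\mu_f}{(\Ex\mu_f)^2}\le2\e^{-L}+\e^{\lambda'-n/8}=o(L^{-2}).
\]
By Chebyshev's inequality, $\mu_f\ge\e^{-1/L}\e^{-\lambda'}=\e^{-\lambda}\ge\mu$ with probability $1-o(1)$.
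\end{proof}

\begin{claim}\label{clm:rounds}
Let $x$ be a uniform input and let $v$ be the output of the algorithm. Over the choice of $f$, $x$ and the coins,
\[
\Pr[f(v)=1\text{ and }\HD(x,v)\le s_k]\le\Pr[\Bin(k,1-\e^{-\lambda'/k})\le r]+o(1).
\]
\end{claim}

\begin{proof}
We may assume that the algorithm obeys its limits on rounds and queries whatever answers it receives. Call a chosen ball \emph{relevant} if it contains $x$, and call a level \emph{occupied} if it has a relevant ball. The number of occupied levels is $\Bin(k,1-\e^{-\lambda'/k})$.

Condition on $x$, the coins and samples of the algorithm, the balls that are not relevant, and the levels and depths of the relevant balls. The centers of the relevant balls remain independent. Except with probability $O(\lambda/L)=o(1)$, there are at most $L$ relevant balls and all their depths are typical. Assume this, and assume that more than $r$ levels are occupied. Let $j_1<\dots<j_{r+1}$ be the first $r+1$ of them. It suffices to show that the event of the claim now has probability $o(1)$.

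Define $f_t$ like $f$, but ignoring the relevant balls of levels above $j_t$. Consider an imaginary run in which round $t$ is answered by $f_t$. In this run, the queries of round $t$ do not depend on the relevant centers of levels $j_t$ and above. The output does not depend on those of level $j_{r+1}$. By Claim \ref{clm:ball} and a union bound, the following hold except with probability $(Q+1)L\e^{-L^2/8}=o(1)$.
\begin{itemize}
\item Every query $y$ of round $t$ with $\HD(x,y)\le s_{j_t}$ lies in a relevant ball of level $j_t$. Then $f(y)=f_t(y)=0$.
\item Every query $y$ of round $t$ with $\HD(x,y)>s_{j_t}$ avoids all relevant balls of levels $j>j_t$, because $s_{j_t}\ge s_{j-1}$. Then again $f(y)=f_t(y)$.
\item If the output is within distance $s_k\le s_{j_{r+1}}$ of $x$, it lies in a relevant ball of level $j_{r+1}$.
\end{itemize}
By the first two items and induction on $t$, the real run coincides with the imaginary one. By the third, its output has $f(v)=0$ or $\HD(x,v)>s_k$.
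\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:C}]
For each $f$ with $\mu_f\ge\mu$, Markov's inequality gives $\Pr[\HD(x,v)>s_k]\le n^{1-\gamma}/s_k=o(1)$. By Claims \ref{clm:measure} and \ref{clm:rounds}, the average of $\Ex f(\vD)$ over the random $f$, conditioned on $\mu_f\ge\mu$, is at most $\Pr[\Bin(k,1-\e^{-\lambda'/k})\le r]+o(1)$. Replacing $\lambda'$ by $\lambda$ changes this probability by at most $1/L$. Some $f$ is at or below the average.
\end{proof}

\subsection{Lower Bound for Online Attacks}

\begin{proposition}\label{prop:online}
Let $\uD$ be uniform on $[A]^n$, where $A=2n^2Q$. Suppose an online algorithm uses $r$ rounds and $Q$ queries, and has average budget $b$ for every $f$ of mean at least $1/2$. Then for some $f$ with mean in $[1/2,\e^{-1/2}]$,
\[
\Ex f(\vD)\le\Ex f(\uD)+(r+b+1)/n.
\]
\end{proposition}

\begin{proof}
Choose independent uniform subsets $\mathcal B_i\subset[A]$ of size $A/(2n)$, and let $f(y)=1$ if $y_i\notin\mathcal B_i$ for all $i$. The mean of $f$ is $(1-1/(2n))^n\in[1/2,\e^{-1/2}]$. We may let each query $y$ reveal, for every $i$, whether $y_i\in\mathcal B_i$.

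Call $u_i$ \emph{new} if it is not the $i$th block of a query asked before it arrives. All blocks are new except with probability $nQ/A\le1/n$. When a new $u_i$ arrives, it lies in $\mathcal B_i$ with probability at most $|\mathcal B_i|/(A-Q)\le1/n$, given the view and coins of the algorithm. Say that the algorithm \emph{reacts} to $u_i$ if its next action is to ask a batch or to output $v_i\ne u_i$. This decision is determined by the same view and coins, and the expected number of reactions is at most $r+b$. If $f(u)=0$ and $f(v)=1$, then the algorithm reacted to some $u_i\in\mathcal B_i$. Averaged over $f$, this has probability at most $(r+b)/n+1/n$.
\end{proof}

\section{Conclusion and Some Questions}

For product distributions under Hamming distance, limiting the interaction of an adversary offers very little protection. A constant initial error can be raised to $99\%$ in a constant number of rounds, and any inverse polynomial error in $O(\log n/\log\log n)$ rounds, with perturbations of optimal order. For a fixed initial error, the value of each further round is given exactly by a Poisson law. We leave two questions.

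\paragraph{The constant for polynomially small sets.}
When $\ln(1/\mu)$ is of order $\log n/\log\log n$ or larger, our bounds match only up to a constant factor. What is the right constant, and how does it depend on the budget?

\paragraph{Small batches.}
Our batches have polynomial size, and we did not optimize the exponents. How many queries are needed to approach the success probability $\Pi_r(\mu)$ in $r$ rounds with budget $O(\sqrt n)$?

\end{document}
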